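# Balanced Menus: The Query Complexity of Eliciting a Linear Utility from Choices among Real Options

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret-based preference elicitation seeks a nearly optimal option for a user with an unknown linear utility over $d$ attributes. Each query shows a menu of at most $q$ options, and the user picks the best. With fabricated options, $O(1+d\log(d/\varepsilon)/\log q)$ queries reduce the regret to $\varepsilon$. We ask whether this rate survives when every option shown must come from a given, arbitrary catalogue. We prove that it does in two regimes. In fixed dimension, the optimal number of queries is $\Theta(1+\log(1/\varepsilon)/\log q)$ for every $q\ge2$. In growing dimension, it is $\Theta(1+d\log(1/\varepsilon)/\log q)$ whenever $\varepsilon\le d^{-\alpha}$ and $q\ge\varepsilon^{-1-\alpha}$ for a fixed $\alpha>0$. In both regimes, menus of real options match arbitrary questions with $q$ answers up to a constant factor. In contrast, the standard minimax-regret strategies, including the myopically optimal one, can need $e^{\Omega(d)}/q$ queries to reach constant regret.

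## 1 INTRODUCTION

Preference elicitation is the problem of learning enough about a user's utility to recommend a good option. It arises in recommender systems, database search, and the selection of policies from human feedback. The most common query shows a few options and asks for the best one. Often these options must be real: a recommender can display only products in its catalogue, and a planner can demonstrate only feasible behaviors.

The best-known principle for choosing queries concerns a single step. A menu that is optimal as a recommendation is also optimal as a query (Viappiani and Boutilier, 2010, 2020). This says little about the total number of queries. Nanongkai et al. (2012) obtained a bound of order $d\log(d/\varepsilon)/\log q$, but their method fabricates options in order to search one weight at a time. Xie et al. (2019) required real options and obtained guarantees that depend on the catalogue size. To our knowledge, it has remained open whether real options can achieve the rate of fabricated ones.

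The difficulty is that the catalogue determines which questions can be asked. Every menu may have a predictable winner while the best option is still unknown. Even when an informative pair exists, it is not clear that any menu supplies $\Omega(\log q)$ bits.

We prove a dichotomy. Either some menu shrinks the set of plausible utilities by a factor $q^{\Omega(1)}$ whatever the answer, or the catalogue splits into few clusters of nearly equivalent options.

**Contributions.** We obtain the following results, with upper bounds that are independent of the catalogue size.

- We determine the query complexity up to a constant factor in every fixed dimension, for all menu sizes. This includes pairwise comparisons.
- We determine it up to a factor independent of $d$ when $\varepsilon\le d^{-\alpha}$ and $q\ge\varepsilon^{-1-\alpha}$.
- We prove exponential lower bounds for the current solution strategy, for optimal recommendation sets, and for myopically optimal queries, under every tie-breaking rule.

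We do not determine the optimal dependence on $d$ outside the second regime. There our bounds differ by a factor at most polynomial in $d$.

## 2 RELATED WORK

Minimax-regret elicitation maintains the utilities consistent with past answers and recommends an option of least worst-case regret. The current solution strategy compares this option with its strongest challenger (Boutilier et al., 2004, 2006). Viappiani and Boutilier (2010, 2020) relate optimal recommendation sets to myopically optimal queries. Cohn et al. (2014) show that choices among decisions are as valuable as arbitrary questions when only one question is asked. These results do not give convergence rates for choice queries. Our upper bounds give a multi-step comparison with arbitrary questions, and our last theorem shows that repeating the one-step optimal query does not attain it.

The closest formulation is interactive regret minimization (Nanongkai et al., 2012; Xie et al., 2019). That literature uses nonnegative utilities and measures regret relative to the best utility. We measure it relative to the range of utilities, so our guarantees also bound its regret ratio.

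For pairs of real options, Kane et al. (2017) introduced the inference dimension, and Cohen-Addad et al. (2025) adapted it to optimization. The latter find an optimum of a catalogue $X$ of conic dimension $k$ with $O(k\log k\log|X|)$ comparisons. On an $\varepsilon$-net, both $k$ and $\log|X|$ can grow with $\log(1/\varepsilon)$, making this bound at least quadratic in $\log(1/\varepsilon)$. Our dependence is linear, and it is divided by $\log q$.

We borrow three ideas. Measuring progress by the volume of consistent utilities is standard in cutting-plane methods and polyhedral conjoint analysis (Toubia et al., 2004). Lemma A.1(b) is an isolation lemma, in the spirit of Mulmuley et al. (1987), and its proof is an approximate form of Minty's (1962) injectivity argument for monotone operators. The chain in the proof of Theorem 2 is related to the sorted samples of Kane et al. (2017), and we bound its length by the usual determinant argument.

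## 3 PROBLEM SETTING

The catalogue is a known finite set $X\subset\mathbb R^d$. The user's utility is $x\mapsto\langle w,x\rangle$ for an unknown $w\in\mathbb R^d$. Write
$$\operatorname{rng}(w)=\max_{x,y\in X}\langle w,x-y\rangle .$$
An option $x$ is *$\varepsilon$-optimal* if $\max_{y\in X}\langle w,y-x\rangle\le\varepsilon\operatorname{rng}(w)$. Throughout, $0<\varepsilon\le1/2$, and logarithms are natural.

A query is a nonempty menu $Y\subseteq X$ of size at most $q$, where $q\ge2$. The user returns a maximizer of $\langle w,\cdot\rangle$ on $Y$, breaking ties arbitrarily. A vector $v$ is *consistent* if every answer so far maximizes $\langle v,\cdot\rangle$ on its menu.

Let $Q(d,q,\varepsilon)$ be the least $n$ such that, for every catalogue, some deterministic adaptive strategy finds an $\varepsilon$-optimal option within $n$ queries for every $w$. Define $Q^*(d,q,\varepsilon)$ in the same way, but allow a query to be any function of $w$ with $q$ values. Then $Q^*\le Q$. We count only queries and make no claim about running time.

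A *tournament* finds the best of $N$ options by carrying each winner into the next menu. It uses $\lceil (N-1)/(q-1)\rceil\le 1+2N/q$ queries. Its winner is best among the $N$ options for every consistent vector.

## 4 BALANCED MENUS

### 4.1 The Strategy and Its Query Complexity

The basic procedure takes a set $S\subseteq X$, parameters $\eta,\delta\in(0,1/2]$, and an origin-symmetric convex body $P\subset\mathbb R^d$ such that
$$|\langle v,x-y\rangle|\le1\qquad\text{for all }v\in P,\ x,y\in S. \tag{1}$$
Let $M_0\ge3$ be a sufficiently large integer depending only on $\delta$, and set
$$a=\frac{4(d+1)}{\eta},\qquad \rho=a^{-4},\qquad M=\max\{M_0,\lfloor q^\delta\rfloor\},\qquad \gamma=M^{-\delta/20}.$$

The procedure maintains a convex body $K$, initially $2P$. For $x\in Y\subseteq S$, let
$$K(x,Y)=\{v\in K:\langle v,y-x\rangle\le\rho\text{ for all }y\in Y\}.$$
Call a nonempty set $Y\subseteq S$ *balanced* if $|Y|\le M$ and
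$$\operatorname{vol}K(x,Y)\le\gamma\operatorname{vol}K\qquad\text{for every }x\in Y.$$
While a balanced set $Y$ exists, the procedure finds its best element $x$ by a tournament and replaces $K$ by $K(x,Y)$.

The following result says that this procedure can stop only when few distinctions remain to be made.

**Proposition 1.** *The procedure stops after at most $C_\delta\, d\log(d/\eta)/\log q$ queries. Its answers then determine a partition of $S$ into at most $C_\delta\, q^\delta(d/\eta)^{1+\delta}$ clusters such that $|\langle v,x-y\rangle|\le\eta$ for every consistent $v\in P$ and all $x,y$ in the same cluster. Here $C_\delta$ depends only on $\delta$.*

The reason is as follows. If no menu is balanced, we can repeatedly remove a likely winner from any set of $M$ options. This produces an ordering in which many options nearly beat all their successors. The maximum over successors is monotone, so many of these options must be almost tied for first place within short blocks of the ordering. For well-separated options, such ties are rare.

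A tournament among cluster representatives gives our first bound.

**Theorem 1.** *For every $\delta\in(0,1/2]$,*
$$Q(d,q,\varepsilon)=O_\delta\!\left(1+\frac{d\log(d/\varepsilon)}{\log q}+\frac{(d/\varepsilon)^{1+\delta}}{q^{1-\delta}}\right).$$

When $\varepsilon$ is very small, the final tournament is too expensive. We then run the procedure repeatedly at coarse accuracy and shrink the catalogue between runs.

**Theorem 2.** *For all $d$, $q$ and $\varepsilon$,*
$$Q(d,q,\varepsilon)=O\!\left(d^{10}\Big(1+\frac{\log(1/\varepsilon)}{\log q}\Big)\right).$$
*If $q\ge(32d)^{16}$, the factor $d^{10}$ can be replaced by $d^2$.*

Proposition 1 is proved in Appendix A, and Theorems 1 and 2 in Appendix B.

### 4.2 Menus and Arbitrary Questions

A standard packing argument gives the lower bound.

**Theorem 3.** *If $d\ge2$ and $\varepsilon\le1/81$, then*
$$Q^*(d,q,\varepsilon)\ge\left\lceil\frac{(d-1)\log(1/\varepsilon)}{4\log q}\right\rceil .$$

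**Corollary 1.** *Let $d\ge2$ and $\varepsilon\le1/81$. Both $Q$ and $Q^*$ are*
$$\Theta\!\left(1+\frac{d\log(1/\varepsilon)}{\log q}\right)$$
*in each of the following cases:*

1. *for all $q\ge2$, with constants depending only on $d$;*
2. *when $\varepsilon\le d^{-\alpha}$ and $q\ge\varepsilon^{-1-\alpha}$, with constants depending only on $\alpha>0$.*

### 4.3 Balanced Menus and Myopic Elicitation

Minimax-regret methods start from a known convex set of utilities and keep its consistent part $W$. Define
$$\operatorname{MR}(Y,W)=\max_{v\in W}\Big(\max_{x\in X}\langle v,x\rangle-\max_{y\in Y}\langle v,y\rangle\Big),\qquad \operatorname{MMR}(W)=\min_{x\in X}\operatorname{MR}(\{x\},W).$$
We consider three rules for choosing a menu of size at most $q$:

- **Current solution:** any menu containing an option that attains $\operatorname{MMR}(W)$.
- **Optimal recommendation set:** a menu minimizing $\operatorname{MR}(Y,W)$.
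- **Myopically optimal:** a menu minimizing the largest value of $\operatorname{MMR}$ that can remain after the answer.

**Theorem 4.** *For every $d\ge2$, there are a catalogue, a convex initial set of utilities with ranges at most $3$, and a true utility in that set with the following property. Under each of the three rules, with any tie-breaking, $\operatorname{MMR}>1/4$ after $n$ queries for every $n\le e^{(d-1)/8}/q-1$.*

On the same instance, Theorem 1 certifies regret at most $1/4$ with $O_\delta(d^{1+\delta})$ pairwise comparisons. Theorems 3 and 4 and Corollary 1 are proved in Appendix C.

## 5 CONCLUSION

For linear utilities and exact answers, restricting queries to menus of real options costs only a constant factor in the two regimes of Corollary 1. In these regimes, menus of size $q$ reduce the number of queries by a factor of order $\log q$ relative to optimal binary questions, until a constant number of queries suffices. One-step optimal elicitation can be exponentially slower. It remains open whether $O(1+d\log(1/\varepsilon)/\log q)$ queries suffice for all parameters, in particular for small menus in high dimension.

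## References

- C. Borell (1974). Convex measures on locally convex spaces. *Arkiv för Matematik*.
- C. Boutilier, R. Patrascu, P. Poupart, D. Schuurmans (2006). Constraint-based optimization and utility elicitation using the minimax decision criterion. *Artificial Intelligence*.
- C. Boutilier, T. Sandholm, R. Shields (2004). Eliciting bid taker non-price preferences in (combinatorial) auctions. *AAAI*.
- A. Carbery, J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*.
- V. Cohen-Addad, T. d'Orsi, A. Gupta, G. Guruganesh, E. Lee, R. Paes Leme, D. Panigrahi, M. R. Pittu, J. Schneider, D. P. Woodruff (2025). Combinatorial optimization using comparison oracles. arXiv:2511.15142.
- R. Cohn, S. Singh, E. Durfee (2014). Characterizing EVOI-sufficient $k$-response query sets in decision problems. *AISTATS*.
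- D. Kane, S. Lovett, S. Moran, J. Zhang (2017). Active classification with comparison queries. *FOCS*.
- R. Kannan, L. Lovász, M. Simonovits (1995). Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry*.
- G. Minty (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*.
- K. Mulmuley, U. Vazirani, V. Vazirani (1987). Matching is as easy as matrix inversion. *Combinatorica*.
- D. Nanongkai, A. Lall, A. Das Sarma, K. Makino (2012). Interactive regret minimization. *SIGMOD*.
- O. Toubia, J. Hauser, D. Simester (2004). Polyhedral methods for adaptive choice-based conjoint analysis. *Journal of Marketing Research*.
- P. Viappiani, C. Boutilier (2010). Optimal Bayesian recommendation sets and myopically optimal choice query sets. *NeurIPS*.
- P. Viappiani, C. Boutilier (2020). On the equivalence of optimal recommendation sets and myopically optimal query sets. *Artificial Intelligence*.
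- M. Xie, R. C.-W. Wong, A. Lall (2019). Strongly truthful interactive regret minimization. *SIGMOD*.

## A PROOF OF PROPOSITION 1

By (1), every update preserves
$$\rho P\subseteq K\subseteq 2P. \tag{2}$$
The body $K$ also contains every consistent vector in $P$.

Fix the current body $K$. Let $u$ be uniform on $K$, let $c=\mathbf Eu$, and define the norm
$$\|z\|_K=\big(\mathbf E\langle u,z\rangle^2\big)^{1/2}.$$
In this appendix, distances between options refer to this norm. A set is *$r$-separated* if its distinct points are at distance at least $r$. The diameter of $S$ is at most $2$. Put $s=2/a$. The letter $C$ denotes absolute constants that may change between occurrences.

We use four classical facts about convex bodies.

- **(F1)** For $v\in K$, we have $|\langle v-c,z\rangle|\le\sqrt{d(d+2)\operatorname{Var}\langle u,z\rangle}$ (Kannan et al., 1995). By Cauchy–Schwarz, $|\langle v,z\rangle|\le(d+1)\|z\|_K$.
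- **(F2)** For $z\ne0$ and $t>0$, we have $\mathbf P(|\langle u,z\rangle|\le t)\le Ct/\|z\|_K$ (Carbery and Wright, 2001).
- **(F3)** For $p\ge1$, we have $(\mathbf E|\langle u,z\rangle|^p)^{1/p}\le Cp\|z\|_K$ (Borell, 1974).
- **(F4)** The Minkowski–Radon inclusion states that $c-K\subseteq d(K-c)$. Hence $K-K\subseteq(d+1)(K-c)$.

For nonempty $B\subseteq S$, define the random number of near-winners
$$n_t(B)=\Big|\Big\{x\in B:\langle u,x\rangle\ge\max_{y\in B}\langle u,y\rangle-2t\Big\}\Big|.$$
We first bound its mean in two ways. The first bound is independent of the dimension, and the second is independent of $|B|$.

**Lemma A.1.**

*(a) If $B$ is $r$-separated, $|B|\le b$, and $t=r/b^2$, then $\mathbf E\,n_t(B)\le C$.*

*(b) If $B$ is $s$-separated, then $\mathbf E\,n_\rho(B)\le e$.*

*Proof.* (a) The utilities of two near-winners differ by at most $2t$. By (F2),
$$\mathbf E\big[n_t(B)(n_t(B)-1)\big]\le b^2\cdot Ct/r= C.$$
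Since $n_t(B)\ge1$, this bounds $\mathbf E(n_t(B)-1)^2$, and the claim follows.

(b) For $x\in B$, let
$$A_x=\{v\in K:\langle v,y-x\rangle\le2\rho\text{ for all }y\in B\}.$$
We translate these sets so that they become disjoint inside a slightly larger body. Fix $x_0\in B$, and set
$$\tau=\frac1{2d(d+1)},\qquad \xi_x=\tau\,\mathbf E\big[\langle u,x-x_0\rangle u\big].$$

We have $|\langle u,x-x_0\rangle|\le2$. Since $0\in K$, the vector $u$ lies in the symmetric convex set $K-K$. By (F4),
$$\xi_x\in2\tau(K-K)\subseteq (K-c)/d.$$
Thus every $A_x+\xi_x$ lies in $c+(1+1/d)(K-c)$, whose volume is at most $e\operatorname{vol}K$.

Suppose that $v+\xi_x=v'+\xi_y$ with $v\in A_x$, $v'\in A_y$ and $x\neq y$. The definitions of $A_x$ and $A_y$ give $\langle v-v',x-y\rangle\ge-4\rho$. On the other hand,
$$\langle v-v',x-y\rangle=-\tau\|x-y\|_K^2\le-4\tau a^{-2}<-4\rho,$$
because $a^2>2d(d+1)$. This contradiction shows that the translates are disjoint. Therefore
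$$\mathbf E\,n_\rho(B)=\sum_{x\in B}\frac{\operatorname{vol}A_x}{\operatorname{vol}K}\le e.\qquad\blacksquare$$

The next lemma connects near-winners with balanced menus.

**Lemma A.2.** *Suppose that $T\subseteq S$ has $M$ elements and no balanced subset. Let $t\ge\rho$, and let $1\le b\le M$ be an integer. Assume that $\mathbf E\,n_t(B)\le\kappa$ for every nonempty $B\subseteq T$ with $|B|\le b$. Then*
$$\gamma<\frac{2\kappa}{b}+\frac{bD}{tM},\qquad\text{where }D=\mathbf E\max_{x,y\in T}\langle u,x-y\rangle.$$

*Proof.* Every nonempty $Y\subseteq T$ has an element $x$ with $\mathbf P(u\in K(x,Y))>\gamma$. Removing such elements one at a time orders $T$ as $x_1,\dots,x_M$. Put $h_i=\max_{j\ge i}\langle u,x_j\rangle$, and call $i$ a *record* if $\langle u,x_i\rangle\ge h_i-\rho$. Each index is a record with probability greater than $\gamma$. The expected number of records therefore exceeds $\gamma M$.

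Split the indices into $\lceil M/b\rceil\le2M/b$ fixed consecutive blocks of size at most $b$. Call a block $[i,j]$ *steep* if $h_i-h_j>t$. Since $h$ is nonincreasing, at most $(h_1-h_M)/t$ blocks are steep. In expectation, they contain at most $bD/t$ records.

If $k$ is a record in a block $[i,j]$ that is not steep, then
$$\langle u,x_k\rangle\ge h_j-\rho\ge h_i-2t.$$
Thus $x_k$ is a near-winner of its block. The expected number of these records is at most $2M\kappa/b$. Adding the two bounds and dividing by $M$ proves the lemma. $\blacksquare$

**Lemma A.3.** *Let $\Lambda=M^{1/(1+\delta)}$. Suppose that, for some $r\ge s$, a set $T\subseteq S$ of $M$ points is $r$-separated and has diameter at most $2\Lambda r$. Then $T$ has a balanced subset.*

*Proof.* Suppose that it has none.

First assume $M\ge a^8$. Apply Lemma A.2 with $t=\rho\ge M^{-1/2}$ and $b=\lceil M^{1/4}\rceil$. Lemma A.1(b) allows $\kappa=e$, and (1) and (2) give $D\le2$. Hence
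$$\gamma<(2e+4)M^{-1/4}. \tag{3}$$

Now assume $M<a^8$. Take $b=\lceil M^{\delta/10}\rceil$ and $t=r/b^2$. Then
$$t\ge\frac{2/a}{4a^{8\delta/5}}\ge a^{-4}=\rho,$$
and Lemma A.1(a) allows $\kappa=C$. To bound $D$, fix $x_0\in T$ and apply (F3) with $p=\log M$:
$$D\le2\Big(\sum_{x\in T}\mathbf E|\langle u,x-x_0\rangle|^p\Big)^{1/p}\le C\Lambda r\log M.$$
Since $\Lambda/M\le M^{-\delta/2}$, Lemma A.2 gives
$$\gamma<\frac Cb+\frac{Cb^3\Lambda\log M}{M}\le C\big(M^{-\delta/10}+M^{-\delta/5}\log M\big). \tag{4}$$

Recall that $\gamma=M^{-\delta/20}$. We choose $M_0$, depending only on $\delta$, so that both (3) and (4) are false for every $M\ge M_0$. $\blacksquare$

*Proof of Proposition 1.* Each update multiplies the volume by at most $\gamma$. By (2), the number of updates is at most
$$\frac{d\log(2/\rho)}{\log(1/\gamma)}=\frac{20d\log(2a^4)}{\delta\log M}=O_\delta\!\left(\frac{d\log(d/\eta)}{\log q}\right),$$
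where we used $M\ge q^{\delta/2}$. An update costs one query if $M\le q$. Otherwise $M=M_0$, and it costs at most $M_0$ queries.

Consider the final body $K$, for which no balanced set exists. Let $r\ge s$. By Lemma A.3, any subset of $S$ inside a ball of radius $\Lambda r$ has a maximal $r$-separated subset with fewer than $M$ points. It is therefore covered by fewer than $M$ balls of radius $r$.

Put $k=\lceil\log a/\log\Lambda\rceil$. One ball of radius $\Lambda^ks\ge2$ covers $S$. Refining $k$ times covers $S$ by at most $M^k\le Ma^{1+\delta}$ balls of radius $s$. Assigning each option to one ball containing it gives the required number of clusters.

Finally, every consistent $v\in P$ lies in $K$. For $x,y$ in one cluster, (F1) gives $|\langle v,x-y\rangle|\le2(d+1)s=\eta$. $\blacksquare$

## B PROOFS OF THEOREMS 1 AND 2

Only the restriction of $w$ to the span of $X-X$ matters. We may therefore assume that $X-X$ spans $\mathbb R^d$. For correctness we may also assume $w\ne0$, since otherwise every option is optimal.

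### B.1 Proof of Theorem 1

Apply Proposition 1 with $S=X$, $\eta=\varepsilon$ and $P=\{v:\operatorname{rng}(v)\le1\}$. The vector $w/\operatorname{rng}(w)$ is consistent and lies in $P$. Thus utilities within a cluster differ by at most $\varepsilon\operatorname{rng}(w)$.

Choose one representative per cluster and output the winner of a tournament among them. It is at least as good as the representative of an optimal option, so it is $\varepsilon$-optimal. The tournament uses $1+O_\delta((d/\varepsilon)^{1+\delta}/q^{1-\delta})$ queries. $\blacksquare$

### B.2 Proof of Theorem 2

By John's theorem, we can choose coordinates in which $\operatorname{conv}(X-X)$ lies between the centered Euclidean balls of radii $1/\sqrt d$ and $1$. Normalize $\|w\|_2=1$, so that $\operatorname{rng}(w)\ge1/\sqrt d$. It suffices to achieve additive regret $\varepsilon'=\varepsilon/\sqrt d$. Set
$$\lambda=\max\{(32d)^2,q^{1/8}\},\qquad \theta=\frac{\varepsilon'}{2\lambda}.$$
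For a positive definite matrix $G$, write $\|z\|_G^2=z^\top Gz$.

The strategy maintains a nonempty set $S\subseteq X$ and a positive definite matrix $G$ such that
$$\|x-y\|_{G^{-1}}\le1\quad(x,y\in S),\qquad G^{-1}\preceq\theta^{-2}I. \tag{5}$$
Initially $S=X$ and $G=I$. If $G\preceq\lambda^2\theta^2I$, it outputs any point of $S$. Otherwise it performs the following stage and repeats.

1. Apply Proposition 1 with $P=\{v:\|v\|_G\le1\}$, $\eta=\lambda^{-2}$ and $\delta=1/2$. For nonempty $A\subseteq S$, let $\operatorname{Best}(A)$ be the winner of a tournament containing one point of $A$ from each cluster that meets $A$.
2. Set $y_0=\operatorname{Best}(S)$ and $H_0=\lambda^{-2}G+\theta^2I$.
3. For $i=0,1,\dots$, let $O_i=\{x\in S:\|x-y_0\|_{H_i^{-1}}^2>\lambda\}$. If $O_i$ is empty, stop at index $i$. Otherwise set
$$y_{i+1}=\operatorname{Best}(O_i),\qquad H_{i+1}=H_i+(y_{i+1}-y_0)(y_{i+1}-y_0)^\top,$$
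and stop at index $i$ if $H_{i+1}\succeq2\lambda^{-2}G$.
4. For the stopping index $i$, replace $S$ and $G$ by $S'$ and $G'$, where
$$S'=S\setminus O_i,\qquad (G')^{-1}=\Big(1-\frac1{2d}\Big)G^{-1}+\frac1{2d}\cdot\frac{H_i^{-1}}{4\lambda}.$$

The set $S'$ contains $y_0$, and any difference $z$ of two of its points satisfies $\|z\|_{H_i^{-1}}^2\le4\lambda$. Also $H_i\succeq\theta^2I$. Hence (5) is preserved.

**Lemma B.1.** *Step 3 makes fewer than $4d$ rank-one updates, and $\det (G')^{-1}\ge\sqrt\lambda\,\det G^{-1}$.*

*Proof.* An update by $z=y_{i+1}-y_0$ multiplies the determinant by $1+\|z\|_{H_i^{-1}}^2>\lambda$. By (5), $zz^\top\preceq G\preceq\lambda^2H_0$. After $4d$ updates we would have
$$\lambda^{4d}<(1+4d\lambda^2)^d\le\lambda^{3d},$$
which is impossible.

Since the strategy has not terminated, $H_0\not\succeq2\lambda^{-2}G$. The stopping rule then gives $H_i\not\succeq2\lambda^{-2}G$ at the stopping index. Thus $G^{1/2}H_i^{-1}G^{1/2}$ has an eigenvalue greater than $\lambda^2/2$.

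It follows that $G^{1/2}(G')^{-1}G^{1/2}$ has an eigenvalue greater than $\lambda/(16d)$, and its other eigenvalues are at least $1-1/(2d)$. Its determinant is at least $\lambda/(32d)\ge\sqrt\lambda$. $\blacksquare$

**Lemma B.2.** *Let $x^*$ be an optimal option and $R=\|w\|_G$. If $x^*\in S$ and $R>\varepsilon'$, then $x^*\in S'$.*

*Proof.* Proposition 1, applied to $w/R\in P$, shows that $\operatorname{Best}(A)$ is within $\lambda^{-2}R$ of the best utility in $A$.

Suppose that $x^*\in O_i$ at the stopping index. Then $O_i$ is nonempty, so $H_{i+1}\succeq2\lambda^{-2}G$. The sets $O_j$ decrease with $j$, so each of $y_0,\dots,y_{i+1}$ was selected from a set containing $x^*$. Their utilities all lie within $\lambda^{-2}R$ below the optimum. Therefore $|\langle w,y_j-y_0\rangle|\le\lambda^{-2}R$.

Using $\theta<R/(2\lambda)$ and Lemma B.1, we obtain
$$2\lambda^{-2}R^2\le w^\top H_{i+1}w\le\lambda^{-2}R^2+\theta^2+4d\lambda^{-4}R^2<2\lambda^{-2}R^2,$$
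a contradiction. $\blacksquare$

*Proof of Theorem 2.* The determinant of $G^{-1}$ starts at $1$ and never exceeds $\theta^{-2d}$. By Lemma B.1, the number of stages is at most
$$\frac{4d\log(1/\theta)}{\log\lambda}=O\!\left(d\Big(1+\frac{\log(1/\varepsilon)}{\log q}\Big)\right).$$

At termination, $\|w\|_G\le\lambda\theta<\varepsilon'$. Consider the first state with $\|w\|_G\le\varepsilon'$. By Lemma B.2, its set $S$ still contains $x^*$. By (5), every point of this set has regret at most $\varepsilon'$. All later sets are nonempty subsets of it, so the output is $\varepsilon$-optimal.

In each stage, Step 1 uses $O(d\log\lambda/\log q)$ queries and produces $O(\sqrt q\,(d\lambda^2)^{3/2})=O(\sqrt q\,\lambda^4)$ clusters. There are at most $4d$ calls to $\operatorname{Best}$, each using $O(1+\lambda^4/\sqrt q)$ queries.

If $q\ge(32d)^{16}$, then $\lambda=q^{1/8}$ and a stage uses $O(d)$ queries. Otherwise $\lambda=(32d)^2$ and a stage uses $O(d^9)$ queries. Multiplying by the number of stages proves both bounds. $\blacksquare$

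## C PROOFS OF THEOREMS 3 AND 4

### C.1 Proof of Theorem 3

Take a maximal $3\sqrt\varepsilon$-separated subset of the Euclidean unit ball in $\mathbb R^{d-1}$. By comparing volumes, its size is at least $(3\sqrt\varepsilon)^{-(d-1)}\ge\varepsilon^{-(d-1)/4}$. Lift it to the upper unit hemisphere in $\mathbb R^d$, and call the result $X$. Lifting does not decrease distances.

For $w\in X$, we have $\operatorname{rng}(w)\le2$. Every other $x\in X$ has regret
$$1-\langle w,x\rangle=\tfrac12\|w-x\|_2^2\ge\tfrac92\varepsilon.$$
Thus $w$ is the only $\varepsilon$-optimal option, and a correct strategy must have $|X|$ possible outputs. With $n$ questions it has at most $q^n$. Taking logarithms proves the bound. $\blacksquare$

*Proof of Corollary 1.* The lower bounds follow from Theorem 3, and the upper bound in case 1 from Theorem 2.

In case 2, $\log(d/\varepsilon)\le(1+1/\alpha)\log(1/\varepsilon)$. Choose $\delta=\delta(\alpha)>0$ so that $1+\delta+\delta/\alpha\le(1+\alpha)(1-2\delta)$. Then
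$$\frac{(d/\varepsilon)^{1+\delta}}{q^{1-\delta}}\le\frac{d\,\varepsilon^{-(1+\delta+\delta/\alpha)}}{q^{1-\delta}}\le dq^{-\delta}\le\frac d{\delta\log q}.$$
Theorem 1 now gives the upper bound. $\blacksquare$

### C.2 Proof of Theorem 4

Let $k=d-1$. By Hoeffding's inequality, a fixed vector in $\{\pm k^{-1/2}\}^k$ has inner product greater than $1/2$ with at most an $e^{-k/8}$ fraction of this set. Greedy selection therefore gives $N\ge e^{k/8}$ such vectors $a_1,\dots,a_N$ with $\langle a_i,a_j\rangle\le1/2$ for $i\ne j$. Choose
$$\frac23\le\beta_1<\dots<\beta_N<\frac23+\frac1{12k}.$$
The catalogue consists of $x_0=0$ and $x_i=(a_i,-\beta_i)$ for $1\le i\le N$. The initial utility set is $\{(v,1):\|v\|_2\le1\}$, on which every range is at most $3$. The true utility is $w=(0,1)$, for which $x_0$ is uniquely optimal.

Put $w_i=(a_i,1)$ and $w_i'=(a_i/4,1)$. Distinct values of $\langle a_i,a_j\rangle$ differ by at least $2/k$, and the $\beta_j$ differ by less than $1/(12k)$. Hence $w_i$ and $w_i'$ order $x_1,\dots,x_N$ identically.

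We show by induction that the rules keep including $x_0$. Suppose that the first $n\le N/q-1$ menus all contain $x_0$, so every answer has been $x_0$. At least $q$ indices in $\{1,\dots,N\}$ have not been shown. List the unshown indices as $i_1<i_2<\cdots$.

The consistent set $W$ contains $w$, and it contains $w_i$ and $w_i'$ for every unshown $i$. On $W$, every shown option has utility at most $0$, and each unshown $x_i$ has maximum utility $1-\beta_i$. Thus
$$\operatorname{MR}(\{x_0\},W)=1-\beta_{i_1}\in(1/4,1/3].$$
Any menu omitting $x_0$ has regret at least $2/3$ at $w$. Therefore $x_0$ is the unique minimax-regret option, $\operatorname{MMR}(W)>1/4$, and the first two rules include $x_0$ in the next menu.

For the third rule, consider the menu $\{x_0,x_{i_1},\dots,x_{i_{q-1}}\}$. Recommending the user's answer leaves regret at most $1-\beta_{i_q}$.

Now let $Y$ be any menu omitting $x_0$. The utilities $w_{i_1}$ and $w_{i_1}'$ give the same answer to $Y$, so both remain consistent after that answer. The option $x_0$ has regret $1-\beta_{i_1}$ at $w_{i_1}$. Every other option has regret at least $2/3-1/4>1/3$ at $w_{i_1}'$. The remaining minimax regret is therefore at least
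$$1-\beta_{i_1}>1-\beta_{i_q},$$
and $Y$ is not myopically optimal. The third rule also includes $x_0$, which completes the induction. $\blacksquare$
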